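# A Slightly Longer Deadline Makes the Adaptive Gap of Time-constrained Influence Maximization Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-constrained adaptive influence maximization (TAIM), seeds are placed while independent cascades are still spreading, and only nodes activated by a deadline $T$ count. We prove the following for every $\eta\in(0,1]$, every directed network and every budget $K$. Some set of $K$ seeds fixed in advance attains, by time $(1+\eta)T$, an $\Omega(\eta^2/\log(2/\eta))$ fraction of the influence that the best adaptive policy attains by time $T$. The factor does not depend on the network, $K$ or $T$, and the edge probabilities are unchanged. Non-adaptive greedy is therefore a constant-factor bicriteria approximation for TAIM. With no extra time, we obtain a constant gap in three settings: polynomially discounted influence, policies that wait a fixed fraction of the horizon after their first batch, and full-adoption feedback without a deadline. The case of arbitrary policies with $\eta=0$ remains open.

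## I. Introduction

Influence maximization (**IM**) [2] asks for $K$ seeds that activate as many users of a network as possible. Under the independent cascade model, greedy selection is a $(1-1/e)$-approximation for two of its variants. One is the time-constrained problem (**TIM**), which imposes a deadline [4]. The other is the adaptive problem (**AIM**), in which each cascade is observed to its end before the next seed is chosen [3]. Tong, Wang, Dong and Li [1] studied their combination, **TAIM**. They proved a lower bound on its adaptive gap, which is the ratio between the adaptive and non-adaptive optima. They also designed policies with guarantees for $T=1$, for $T=\infty$ and for deterministic networks.

**Problem Formulation.** A TAIM policy may add seeds in every round, using the feedback seen so far. We ask how much this feedback can be worth on a general network, and whether an efficient method can compete with the optimal policy.

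**A Key Trade-off.** A policy obtains feedback by spending time. We bound the benefit of this exchange: a planner who observes nothing, but has a deadline one percent longer, loses only a constant factor.

The main obstacle is that a cascade can reach a node too late to be useful. Without a deadline, the nodes of a finished cascade can be deleted, leaving a smaller instance of the same problem. With a deadline, a faster cascade may still need those nodes. Our proof allows them to be reused, but only by a cascade that is faster by a definite margin. The extra time pays for these margins.

**Contributions.**

- We bound the adaptive optimum at deadline $T$ by $O(\eta^{-2}\log(2/\eta))$ times the non-adaptive optimum at deadline $(1+\eta)T$ (Theorem 2).
- We prove this node by node. Sampling seeds independently with a policy's own selection probabilities works for every target and every deadline at once (Theorem 1).
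- We derive a bicriteria guarantee for greedy selection, constant gaps without extra time in the three settings listed in the abstract, and an extension to random integer transmission delays.

The absolute constant is very large, and we have not optimized it.

**Roadmap.** Sec. II reviews earlier work and Sec. III gives the model. Sec. IV proves the main theorems, with one lemma proved in the Appendix. Sec. V derives the consequences, and Sec. VI concludes.

## II. Related Work

**IM, TIM, and AIM.** The guarantee for TIM rests on submodularity [2], [4], and that for AIM on adaptive submodularity [3]. Vaswani and Lakshmanan [5] showed that adaptive submodularity fails when cascades cannot finish between decisions. Partial-feedback policies [6] trade delay for performance but do not impose a hard deadline.

**Adaptive Gap.** For TAIM we know of no published upper bound beyond the elementary $\min\{K,T\}$. The two-seed line example of [1] gives the lower bound $(e^2-2)/(e^2-e)\approx1.15$. (The limit printed there omits a factor $e$ in the denominator.)

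More is known without a deadline. Peng and Chen [7] bounded the gap by $4$ under myopic feedback. Under full-adoption feedback, Chen and Peng [8] gave constant bounds for arborescences and one-directional bipartite graphs. D'Angelo, Poddar and Vinci [9] gave $\lceil n^{1/3}\rceil$ for general $n$-node graphs. De Azevedo and Hennebelle [10] improved this to $O(\log n/\log\log n)$, proved the lower bound $(3+\sqrt5)/2$, and asked whether the gap is constant. This question is the special case of our problem in which $T$ is large.

**Techniques.** Sampling from a policy's selection probabilities follows [8], [11]. Analyzing successive batches in residual networks is close to the depletion argument of [10]. Our backward search is a form of reverse sampling [12]. Adaptively splicing two percolation configurations appears in Gladkov's work [13], and bounding a covariance by square sums along a decision tree is in the spirit of O'Donnell and Servedio [14]. The new ingredients are a decoupling inequality for cascades that overtake one another (Lemma 5) and an induction on the sampling rate (Lemma 6).

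## III. Preliminaries

### A. Diffusion Model

Let $G=(V,E)$ be a directed graph with $n$ nodes. In a *world*, each edge $e$ is independently live with probability $p_e$ and dead with probability $q_e=1-p_e$. A seed placed at time $t$ is active from time $t$. A node first activated at time $s$ activates, at time $s+1$, the inactive heads of its live out-edges.

### B. Seeding Process and Policy

**Definition 1 (Policy).** At each time $t=0,1,\dots$, a policy selects a possibly empty batch $S_t$ of nodes it has not selected before. It may use private randomness and the states of all edges leaving nodes activated by time $t-1$.

This allows at least as much feedback as the model of [1].

**Definition 2 (Marginals).** The marginal $x_u$ of a policy is the probability that it ever selects $u$. The random set $S_x$ contains each $u$ independently with probability $x_u$.

A set used non-adaptively is always seeded at time $0$.

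### C. Problem Formulation

Let $f(\pi,T)$ and $f(S,T)$ be the expected numbers of nodes activated by time $T$ under a policy $\pi$ and a set $S$. Let $A_{opt}(T,K)$ be the maximum of $f(\pi,T)$ over policies that select at most $K$ nodes. Let $N_{opt}(T,K)$ be the maximum of $f(S,T)$ over $|S|\le K$.

## IV. Theoretical Analysis

### A. Adaptive Gap

For $\eta\in(0,1]$, put $\Gamma_\eta=2^{37}\eta^{-2}\ln(2/\eta)$.

**Theorem 1.** For every policy $\pi$ with marginals $x$, every node $v$, every $T\ge0$ and every $\eta\in(0,1]$,
$$\Pr[\pi\text{ activates }v\text{ by time }T]\le\Gamma_\eta\,\Pr[S_x\text{ activates }v\text{ by time }(1+\eta)T].$$

**Theorem 2.** For every network, $K\ge1$, $T\ge0$ and $\eta\in(0,1]$,
$$A_{opt}(T,K)\le2\Gamma_\eta\,N_{opt}((1+\eta)T,K).$$

The proof samples seeds at a rate $\lambda$ times the marginals. For very small $\lambda$ the sampled seeds hardly interfere, so they collect nearly a $\lambda$ fraction of the policy's value. We show that $\lambda$ can repeatedly be multiplied by $64$, at a summable cost in efficiency and time, until it depends only on $\eta$.

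For the rest of this section, fix the target $v$ and a real $T>0$. The case $T=0$ of Theorem 1 is immediate. Discarding batches after time $T$ only lowers the marginals, so we do so. All probabilities involved are then continuous in $p$, and we may assume $0<p_e<1$.

### B. Cutoffs and Sampling Rates

The induction needs a separate deadline for each node.

**Definition 3 (Cutoff).** A cutoff is a function $c:V\to\mathbb R$. In the diffusion *under* $c$, a node $z$ cannot become active after time $c(z)$, whether by seeding or through an edge. A walk $z_0,\dots,z_k$ started at time $t$ *respects* $c$ if $t+i\le c(z_i)$ for all $i$.

Under $c$, a node is activated at the earliest arrival time of a live walk that respects $c$ and starts from a seed at its seeding time.

**Definition 4 (Record).** The record $R$ of a set $X$ under $c$ lists the activation times $R(z)\in\{0,1,\dots,\infty\}$ and the states of the edges leaving activated nodes.

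Let $\sigma_c(X)$ be the probability that $X$ activates $v$ under $c$. For $y\in\mathbb R_{\ge0}^V$, let $X(y)$ contain each $u$ independently with probability $1-e^{-y_u}$. Put
$$F_c(y)=\mathbb E\,\sigma_c(X(y))=1-\mathbb E\exp\Big(-\sum_{u\in U}y_u\Big),$$
where $U$ is the random set of nodes that would activate $v$ on their own under $c$. The function $F_c(y)$ is concave in $y$ and nondecreasing in both $y$ and $c$.

**Definition 5.** Property $\mathcal P(\Delta,\lambda,\gamma)$ is the following statement. For every cutoff $b\le T$, and every policy that under $b$ has marginals $x$ and activates $v$ with probability $A$,
$$F_{b+\Delta}(\lambda x)\ge\gamma\lambda A.$$

**Lemma 1.** $\mathcal P(0,\lambda,e^{-\lambda n})$ holds for every $\lambda>0$.

*Proof.* Suppose $v$ is activated, and trace its activation back to a seed $u\in S_t$. Every node on this path was first activated at time $t$ or later, so none of its edges had been observed when $S_t$ was chosen. Unobserved edges have their original law. Hence $A\le\sum_ux_u\sigma_b(\{u\})$. Also $\Pr[X(\lambda x)=\{u\}]\ge\lambda x_ue^{-\lambda n}$. Summing over $u$ proves the lemma. ∎

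### C. Splicing Two Worlds

Let $\omega,\omega'$ be independent worlds, let $R$ be the record of a set $X$ under $c$ in $\omega'$, and let $g>0$. Run a policy under a cutoff $b$ as follows. When it activates $z$ at time $s$:

- if $s\le R(z)-g$, call $z$ *free* and read its out-edges from $\omega$;
- otherwise call $z$ *captured* and read its out-edges from $\omega'$.

The *spliced world* uses $\omega$ on edges leaving free nodes and $\omega'$ on all other edges. The run just described is the policy's run in the spliced world.

**Lemma 2.** The spliced world has the law of an ordinary world and is independent of the policy's private randomness.

*Proof.* Fix the private randomness. Put both processes on one clock: the policy's activations occur at their own times, and the record activates $z$ at clock time $R(z)-g$. The policy goes first in ties. Each process reads a node's out-edges when it activates that node.

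When a node is first reached by either process, neither version of its out-edges has been read. Which process arrives first is determined by earlier readings, and it decides which version enters the spliced world. That version therefore has its original law conditionally on everything read so far. Nodes reached by neither process receive unread edges of $\omega'$. ∎

Our first use of splicing builds a residual instance.

**Lemma 3.** Suppose $\pi$, under $b$, has marginals $x$ and activates $v$ with probability $A$. Let $c\ge b+g$, and let $R$ be the record of $X$ under $c$. For each $R$ there is a policy $\pi_R$ under the cutoff $b_R=\min(b,R-g)$ whose marginals $x_R$ and success probability $A_R$, in a fresh world, satisfy
$$\mathbb E\,x_R=x,\qquad\mathbb E\big[A_R\mathbf 1\{R(v)=\infty\}\big]\ge A-\sigma_c(X).$$

*Proof.* Suppose that in the spliced run a captured node $z$, activated at time $s$, activates $z'$ at time $s+1$. The edge is live in $\omega'$, and
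$$R(z)+1<s+1+g\le b(z')+g\le c(z').$$
Thus $R(z')\le R(z)+1<s+1+g$, and $z'$ is captured too. It follows that every free node is reached from a seed through free nodes only. Such a path is live in $\omega$ and respects $b_R$.

Let $\pi_R$ operate in $\omega$ under $b_R$, simulating the spliced run and selecting the same batches. Every free node is really activated no later than in the simulation, so its out-edges are observed in time. The out-edges of captured nodes are listed in $R$. Hence $\pi_R$ is a valid policy.

By Lemma 2 the simulated run has the law of $\pi$, so $\mathbb Ex_R=x$. If that run activates $v$ and $R(v)=\infty$, then $v$ is free and $\pi_R$ activates it. This event has probability at least $A-\sigma_c(X)$. ∎

Our second use bounds the chance of staying ahead of a random sample. Let $R$ be the record of $X(y)$ under $c$, and define
$$\beta(u)=\mathbb E\,\sigma_{\min(c,R-1)}(\{u\}).\tag{1}$$

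**Lemma 4.** $\sum_uy_u\beta(u)\le F_c(y)$.

*Proof.* Write $Y=X(y)$, and let $\tau_S$ be the time at which a set $S$ activates $v$ under $c$. Splice with $g=1$ and $b=c$, using the policy that seeds only $u$ at time $0$.

Suppose $\omega$ has a live path from $u$ to $v$ respecting $\min(c,R-1)$. By induction along the path, all its nodes are free, including $v$. Take any live path from $Y$ to $v$ in the spliced world that respects $c$, and let $z$ be its first free node. Up to $z$ the path uses $\omega'$, so it arrives there at time at least $R(z)$. The seed $u$ arrives at $z$ strictly earlier and can follow the rest of the path. Therefore $\tau_u<\tau_Y$ in the spliced world.

By Lemma 2,
$$y_u\beta(u)\le y_ue^{-y_u}\Pr[\tau_u<\tau_{Y\setminus u}]\le\Pr[u\in Y,\ \tau_u<\tau_{Y\setminus u}],$$
using $ye^{-y}\le1-e^{-y}$. The last events are disjoint for different $u$, and each implies $\tau_Y<\infty$. ∎

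### D. Decoupling

Fix a cutoff $c\le2T$ and a margin $h>0$. Consider a random sequence $X_1,R_1,\dots,X_r,R_r$. The set $X_j$ may depend arbitrarily on the preceding terms, and $R_j$ is its record under $c$ in a fresh world. Put
$$I_j=\mathbf 1\{R_l(v)=\infty\text{ for all }l<j\},\qquad c_j=\min(c,R_1-h,\dots,R_{j-1}-h),$$
and
$$s=\sum_{j=1}^r\mathbb E\big[I_j\,\sigma_{c_j}(X_j)\big].\tag{2}$$
Thus $s$ counts successes that stay at least $h$ ahead of all earlier cascades. The next lemma says that most of them also stay ahead of an independent sample whose success probability is small enough.

**Lemma 5.** Let $N=F_c(y)$, let $\beta$ be given by (1), and let $M=2T/h+2$. Then
$$s\le\sum_{j=1}^r\mathbb E\sum_{u\in X_j}\beta(u)+Ns+2M\sqrt{sN\ln(2r)}.$$

*Proof.* See the Appendix. ∎

### E. Raising the Sampling Rate

**Lemma 6.** Suppose $\mathcal P(\Delta,\lambda,\gamma)$ holds with $\Delta\ge 0$ and $1/2\le\gamma\le1$. Let $h>0$ satisfy $\Delta+h\le T$, let $0<\varepsilon\le1/3$, and put $\lambda'=64\lambda$ and $M=2T/h+2$. If a positive integer $r$ satisfies
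$$r\lambda'\le\varepsilon,\qquad1024M^2\ln(2r)\le\varepsilon^2r,\tag{3}$$
then $\mathcal P(\Delta+h,\lambda',(1-3\varepsilon)\gamma)$ holds.

*Proof.* Fix a cutoff $b\le T$ and a policy $\pi$ with marginals $x$ and success probability $A>0$. Put $g=\Delta+h$, $c=b+g$ and $N=F_c(\lambda'x)$. We may assume $N\le\lambda'A$, since otherwise the conclusion holds.

Start with $b_1=b$ and $\pi_1=\pi$. Suppose $\pi_j$ under $b_j$ has marginals $x_j$ and success probability $A_j$. Draw $X_j=X(\lambda x_j)$ and its record $R_j$ under $c$ in a fresh world. Since $c\ge b_j+g$, Lemma 3 gives a policy $\pi_{j+1}$ under $b_{j+1}=\min(b_j,R_j-g)$.

We have $\mathbb Ex_j=x$ for all $j$. By concavity,
$$\mathbb E\,\sigma_c(X_j)=\mathbb E\,F_c(\lambda x_j)\le F_c(\lambda x)\le N.$$
Lemma 3 and (3) now give
$$\mathbb E[I_jA_j]\ge A-rN\ge(1-\varepsilon)A.$$
Moreover $b_j+\Delta\le c_j$. Applying $\mathcal P(\Delta,\lambda,\gamma)$ to each residual instance shows that the quantity (2) satisfies
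$$s\ge(1-\varepsilon)\gamma\lambda rA\ge\lambda rA/4.\tag{4}$$

Apply Lemma 5 with $y=\lambda'x$. By Lemma 4, its first term is at most
$$r\lambda\sum_ux_u\beta(u)\le r\lambda N/\lambda'.$$
Its second term is at most $\varepsilon s$, because $N\le\lambda'\le\varepsilon$. Its third term is at most $\varepsilon s$ by (3), because $N/s\le256/r$. Hence
$$(1-2\varepsilon)s\le r\lambda N/\lambda'.$$
Together with (4), this gives $N\ge(1-3\varepsilon)\gamma\lambda'A$. ∎

**Lemma 7.** For $\eta\in(0,1]$, property $\mathcal P(\eta T,\lambda_0,1/2)$ holds with $\lambda_0=2/\Gamma_\eta$.

*Proof.* For $k\ge1$, set
$$\lambda_k=\frac{\lambda_0}{64^k},\quad h_k=\frac{\eta T}{2^k},\quad\varepsilon_k=\frac1{12\cdot2^k},\quad Q_k=\frac{2^{21}16^k}{\eta^2},\quad r_k=\lceil2Q_k\ln Q_k\rceil.$$
We check (3) for the step from $\lambda_k$ to $\lambda_{k-1}$.

The corresponding $M$ is at most $3\cdot2^k/\eta$, so $1024M^2/\varepsilon_k^2\le Q_k$. Since $2r_k\le Q_k^2$, we have $r_k\ge Q_k\ln(2r_k)$. This is the second condition.

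Also $\ln Q_k\le13\cdot2^k\ln(2/\eta)$ and $r_k\le3Q_k\ln Q_k$. Therefore
$$r_k\lambda_{k-1}\le39\cdot2^{-9}\cdot2^{-k}\le\varepsilon_k,$$
which is the first condition.

Choose $k_0$ with $e^{-\lambda_{k_0}n}\ge3/4$. Start from Lemma 1 and apply Lemma 6 for $k=k_0,\dots,1$. The margins sum to at most $\eta T$. Since $\sum_k3\varepsilon_k\le1/4$, the value of $\gamma$ never falls below $9/16$. ∎

*Proof of Theorem 1.* Apply Lemma 7 with $b\equiv T$. The set $S_x$ stochastically dominates $X(\lambda_0x)$. It therefore activates $v$ by time $(1+\eta)T$ with probability at least $\lambda_0A/2=A/\Gamma_\eta$. ∎

*Proof of Theorem 2.* Sum Theorem 1 over $v$ for an optimal policy. Any set $S$ splits into at most $1+|S|/K$ sets of size at most $K$, and influence is subadditive. Since $\mathbb E|S_x|\le K$, for every deadline $T'$ we have
$$\mathbb Ef(S_x,T')\le2N_{opt}(T',K).\tag{5}$$
Take $T'=(1+\eta)T$. ∎

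## V. Consequences for Seeding Policies

### A. Greedy Selection

**Corollary 1.** For fixed $\eta\in(0,1]$ and $\varepsilon>0$, a randomized polynomial-time algorithm finds, with high probability, a set $S$ of at most $K$ nodes with
$$f(S,(1+\eta)T)\ge\frac{1-1/e-\varepsilon}{2\Gamma_\eta}A_{opt}(T,K).$$

*Proof.* Reverse-sampling greedy approximates the non-adaptive optimum for a given deadline within $1-1/e-\varepsilon$, in polynomial time and with high probability [1, Lemma 4]. Run it with deadline $\lfloor(1+\eta)T\rfloor$ and apply Theorem 2. ∎

### B. Settings That Need No Extra Time

**Corollary 2 (Discounted influence).** Suppose a node activated at time $t$ is worth $d(t)\ge0$, where $d$ is nonincreasing and $d(2t)\ge\rho\,d(t)$ for some $\rho>0$ and all integers $t\ge0$. Inactive nodes are worth zero. Then the adaptive gap is at most $2\Gamma_1/\rho$.

*Proof.* Let $a$ and $a'$ be the activation times of a node under $\pi$ and $S_x$. Theorem 1 gives $\Pr[a\le t]\le\Gamma_1\Pr[\lceil a'/2\rceil\le t]$ for every integer $t\ge0$. Hence
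$$\mathbb E\,d(a)\le\Gamma_1\mathbb E\,d(\lceil a'/2\rceil)\le(\Gamma_1/\rho)\,\mathbb E\,d(a').$$
Sum over nodes and use subadditivity as in (5). ∎

This covers $d(t)=(1+t)^{-\kappa}$ for every fixed $\kappa\ge0$. It also covers an unknown deadline, independent of the diffusion, whose tail $d(t)=\Pr[\text{deadline}\ge t]$ satisfies the condition.

**Corollary 3 (No deadline).** Under independent cascades with full-adoption feedback, the adaptive gap is at most $2\Gamma_1$ on every directed graph.

*Proof.* A full-adoption policy fits Definition 1 by waiting $n$ rounds after each seed. Apply Corollary 2 with $d\equiv1$. ∎

**Corollary 4 (Policies that wait).** Let $T$ be a positive integer and $0<\eta\le1/2$. If $\pi$ uses at most $K$ seeds and selects none at times $0<t<\eta T$, then
$$f(\pi,T)\le(1+2\Gamma_\eta)N_{opt}(T,K).$$

*Proof.* We may assume $\pi$ is deterministic. For each target, apply Lemma 3 with $X=S_0$, $b\equiv T$, $g=1/2$ and $c\equiv T+1/2$. The loss $\sigma_c(S_0)$ is the probability that $S_0$ activates the target by time $T$.

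Under $b_R$, the nodes of $S_0$ have negative cutoffs, so nothing is activated before time $t_0=\lceil\eta T\rceil$. Drop $S_0$ and shift time by $t_0$. This turns $\pi_R$ into a policy under a cutoff of at most $(1-\eta)T$. Since $(1+\eta)(1-\eta)T\le T$, Lemma 7 for this shorter horizon gives $A_R\le\Gamma_\eta F_T(\lambda_0x_R)$.

Average over $R$ using concavity, and sum over targets. We obtain $f(\pi,T)\le f(S_0,T)+\Gamma_\eta\mathbb Ef(S_x,T)$. Now use (5). ∎

### C. Random Delays

**Remark 1.** Theorems 1 and 2 also hold when edges have independent delays in $\{1,2,\dots,\infty\}$ and the policy observes transmissions as they occur. Replace each edge by parallel paths of lengths $1,\dots,\lceil2T\rceil$. The first edge of the path of length $k$ has probability $\Pr[\text{delay}=k\mid\text{delay}\ge k]$ (zero if the condition is impossible), and its other edges have probability $1$. Up to time $2T$, the shortest live path has the law of the delay. The policy can be simulated in the new graph, and $S_x$ contains only original nodes. Apply Theorem 1 to the original targets.

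## VI. Conclusion

Under independent cascades, extending the deadline by any fixed fraction reduces the value of round-by-round feedback to a constant factor. We have not determined whether the gap is constant for arbitrary policies at exactly the same deadline. Theorem 2 restricts any counterexample: along a family with diverging gap, the ratio $N_{opt}((1+\eta)T,K)/N_{opt}(T,K)$ must diverge for every fixed $\eta>0$.

## Appendix: Proof of Lemma 5

A *history* is a prefix $H=(X_1,R_1,\dots,R_{j-1},X_j)$ with $j\le r$. Write $X_H=X_j$ and $c_H=c_j$, and let $P(H)$ be its probability. Unless stated otherwise, sums range over histories with $I_j=1$. Let $P(R)$ be the law of the record of $X(y)$ under $c$.

Take one further independent world $\omega$. Let $\tau_H$ be the time at which $X_H$ activates $v$ under $c_H$ in $\omega$, so that
$$s=\sum_HP(H)\Pr[\tau_H<\infty].$$
Say that $R$ *blocks* $H$ if $X_H$ does not activate $v$ under $\min(c,R-1)$ in $\omega$. By a union bound, unblocked pairs contribute at most $\sum_j\mathbb E\sum_{u\in X_j}\beta(u)$ to $s$. Records with $R(v)<\infty$ contribute $Ns$.

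Every finite $\tau_H$ lies in one of at most $M$ windows $(D-h,D]$, where $D\in\{0,h,2h,\dots\}$. It therefore suffices to prove, for each such $D$,
$$\sum_H\sum_{R:\,R(v)=\infty}P(H)P(R)\Pr\big[\tau_H\in(D-h,D],\ R\text{ blocks }H\big]\le2\sqrt{sN\ln(2r)}.\tag{6}$$

**Backward Search.** We reveal $\omega$ backward from $v$. Start with $W=\{v\}$ and the label $\ell(v)=\min(c(v),D)$. At each step, examine an unexamined edge $(w,z)$ with $w\notin W$ and $z\in W$, choosing one with $\ell(z)$ largest and breaking ties by a fixed rule. If it is live, call it a *tree edge* and add $w$ to $W$ with
$$\ell(w)=\min(c(w),\ell(z)-1).$$
Stop when no such edge remains. Let $\mathcal F_i$ be the information after $i$ steps.

Labels satisfy $\ell\le c$ and increase by at least $1$ along tree edges. The labels of the heads of successively examined edges do not increase. At termination:

$(\ast)$ If $z\in W$ and the edge $(w,z)$ was not found dead, then $w\in W$ and $\ell(w)\ge\min(c(w),\ell(z)-1)$.

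Indeed, $w\in W$ by the stopping rule, and the case $w=v$ is clear. Otherwise $w$ was added through some edge $(w,z')$. At that step, either $(w,z)$ was available or $z$ had not yet been added. In both cases $\ell(z')\ge\ell(z)$.

By $(\ast)$ and backward induction, a live walk that respects $c$ and reaches $v$ by time $D$ lies in the final $W$ and visits each of its nodes $z$ by time $\ell(z)$. The tree edges give the converse. Thus a set activates $v$ by time $D$ under $c$ exactly when it contains a node of the final $W$ with a nonnegative label.

**Weights.** A record $R$ *enters* $W$ if $R(z)\le\ell(z)$ for some $z\in W$. It *tests* an edge $(w,z)$ with $z\in W$ if $R(w)\le\ell(z)-1$. For a family $\mathcal R$ of records, define after $i$ steps
$$L_i(\mathcal R)=\mathbf 1\{\text{no member of }\mathcal R\text{ enters }W\}\prod_eq_e^{-1},$$
where the product is over examined edges tested by at least one member of $\mathcal R$.

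If no member tests the next edge $e$, this weight does not change. If some member tests it, the weight is divided by $q_e$ when $e$ is dead and becomes zero when $e$ is live. Hence $L_i(\mathcal R)$ is a martingale.

Let $P_X$ be the law of the record of $X$ under $c$. We claim that
$$\sum_RP_X(R)L_i(R)=\Pr[X\text{ does not activate }v\text{ by time }D\text{ under }c\mid\mathcal F_i].\tag{7}$$
Both sides are martingales, so it is enough to check (7) at termination. If $X$ contains a node of $W$ with a nonnegative label, both sides vanish.

Otherwise the right side is $1$. Run $X$ under $c$ with fresh edge states, except that an examined edge $(w,z)$ is declared dead whenever $w$ is activated by time $\ell(z)-1$. This modified cascade never enters $W$. A first entry would have to use an unexamined edge $(w,z)$, and $(\ast)$ would then give an earlier entry at $w$.

In an ordinary record that does not enter $W$, every examined edge that it tests is dead. The modified cascade therefore produces each record $R$ with probability $P_X(R)L_i(R)$. These probabilities sum to $1$, proving (7).

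Now define
$$m_i(H)=P(H)L_i(\{R_1,\dots,R_{j-1}\}),\qquad\varphi_i(H)=\Pr[\tau_H\le D\mid\mathcal F_i].$$
Then $m_0(H)=P(H)$, and
$$\sum_Hm_i(H)\varphi_i(H)\le1,\qquad\sum_Hm_i(H)\le r.\tag{8}$$
To prove (8), let $Z_j$ be the sum of $P(H)\prod_{l<j}L_i(R_l)$ over all histories ending in $X_j$, including those with $I_j=0$. Define $Z_{r+1}$ in the same way from complete sequences. These weights dominate $m_i$. By (7) and $c_H\le c$, the histories ending in $X_j$ contribute at most $Z_j-Z_{j+1}$ to the first sum. They contribute at most $Z_j$ to the second. Since $1=Z_1\ge\dots\ge Z_{r+1}\ge0$, both bounds follow.

**Two Square Sums.** Consider a step that examines an edge $e$, with $p=p_e$ and $q=q_e$. We omit the step index. Superscripts $0$ and $1$ denote values after finding $e$ dead and live. A history tests $e$ if one of its records does.

Put $k_i(R)=P(R)L_i(R)$. By (7), $\nu_i=1-\sum_Rk_i(R)$ is a martingale in $[0,1]$ with $\nu_0\le N$. At this step,
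$$\delta:=\nu^1-\nu^0=\frac1q\sum_{R\text{ tests }e}k(R).$$
Orthogonality of martingale increments gives
$$\mathbb E\sum_{\text{steps}}pq\,\delta^2\le N.\tag{9}$$

The event $\tau_H\le D$ is increasing in the live edges, so $\varphi^0\le\varphi\le\varphi^1$. Put
$$\alpha=\sum_{H\text{ does not test }e}m(H)\big(\varphi^1(H)-\varphi^0(H)\big).$$
We claim that
$$\mathbb E\sum_{\text{steps}}pq\,\alpha^2\le4s\ln(2r).\tag{10}$$

On $[0,1]$, let
$$\psi(t)=\int_0^t\ln\frac2{\xi+1/r}\,d\xi.$$
This function is nonnegative and nondecreasing, with $\psi(t)\le t\ln(2r)$ and $\psi''(t)=-1/(t+1/r)$. Let $\Psi_i=\sum_Hm_i(H)\psi(\varphi_i(H))$.

If $H$ tests $e$, its term has expected new value $m\psi(\varphi^0)\le m\psi(\varphi)$. If $H$ does not test $e$, its weight is unchanged, and concavity lowers its term in expectation by at least
$$\frac{pq\,m\,(\varphi^1-\varphi^0)^2}{2(\varphi^1+1/r)}.$$
Apply (8) after the live outcome. It shows that $\sum m(\varphi^1+1/r)\le2$ over the histories that do not test $e$. By Cauchy–Schwarz, the expected decrease of $\Psi$ is at least $pq\,\alpha^2/4$. Since $\Psi\ge0$ and $\Psi_0\le s\ln(2r)$, this proves (10).

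**Blocked Successes.** Define
$$\chi_i(H,R)=\Pr\big[\tau_H\in(D-h,D],\ R\text{ blocks }H\mid\mathcal F_i\big],\qquad\Phi_i=\sum_{H,R}m_i(H)k_i(R)\chi_i(H,R).$$
The left side of (6) is at most $\Phi_0$.

At termination, $\Phi=0$. Indeed, suppose $k(R)>0$ and $\tau_H\le D$. A successful walk visits each of its nodes $z$ by time $\ell(z)<R(z)$. Visiting times are integers, so the walk respects $\min(c,R-1)$, and $R$ does not block $H$.

It remains to bound the expected decrease of $\Phi$ when $e=(w,z)$ is examined. There are three cases for a pair with $m(H)>0$.

1. *Neither $H$ nor $R$ tests $e$.* Both weights stay fixed and $\chi$ is a martingale. The expected change is zero.

2. *$H$ tests $e$.* We show that $\chi^1\le\chi^0$. Fix all other edge states, let $e$ be live, and suppose a live walk from $X_H$ respecting $c_H$ uses $e$. Some record $R_l$ of $H$ tests $e$, so this walk reaches $w$ by time
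$$c_H(w)\le R_l(w)-h\le\ell(z)-1-h.$$
Continue from $w$ through $e$ and then along tree edges. This reaches each subsequent node $z'$ by time $\ell(z')-h$. No record of $H$ enters the current $W$, so $\ell(z')-h\le c_H(z')$. The new walk respects $c_H$, and therefore $\tau_H\le D-h$.

   Consequently, if $\tau_H\in(D-h,D]$ with $e$ live, no live walk from $X_H$ respecting $c_H$ uses $e$. Making $e$ dead then preserves both $\tau_H$ and blocking. Thus $\chi^1\le\chi^0$, and the expected new term is $mk^0\chi^0\ge mk\chi$.

3. *Only $R$ tests $e$.* The expected new term is
$$mk\chi^0=mk\chi-p\,mk(\chi^1-\chi^0).$$
Making $e$ dead preserves blocking and cannot decrease $\tau_H$. It can therefore destroy the event defining $\chi$ only by moving $\tau_H$ beyond $D$. Hence $\chi^1-\chi^0\le\varphi^1-\varphi^0$.

Summing over pairs, the expected decrease of $\Phi$ at this step is at most $pq\,\alpha\delta$. By Cauchy–Schwarz, (9) and (10),
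$$\Phi_0\le\mathbb E\sum_{\text{steps}}pq\,\alpha\delta\le2\sqrt{sN\ln(2r)}.$$
This proves (6) and the lemma. ∎
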